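# Private Reinforcement Learning beyond the Littlestone Barrier: $\sqrt K$ Regret under Coverability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that online reinforcement learning (RL) under joint differential privacy admits $\widetilde O(\sqrt K)$ regret over $K$ episodes for every Bellman-complete function class of finite VC-type dimension, provided that coverability is bounded. The previous guarantee, due to He and Zhou, is $\widetilde O(K^{3/5})$ and requires a finite class or a finite sup-norm cover. Our bound measures the class only by the pseudo-dimension of its values and the Natarajan dimension of its greedy policies. It uses no public data, and its dependence on $K$ and on coverability is optimal up to logarithms. It covers classes of infinite Littlestone dimension, including ones on which every algorithm that privately publishes its policies has linear regret.

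## 1 Introduction

An RL system that personalizes its decisions learns from the states and rewards of its users, and its later actions can expose them. Joint differential privacy (JDP) limits this exposure: one user's data may have only a small effect on the actions given to everyone else.

He and Zhou [1] took the theory of JDP beyond tabular and linear models. Under Bellman completeness and coverability, they obtain $K^{3/5}$ regret by periodically publishing a value function drawn with the exponential mechanism. Two gaps separate this result from the non-private theory. First, the non-private rate is $\sqrt K$ [2]. Second, the class must have a finite sup-norm cover, which excludes threshold rules, decision trees with real-valued splits, and neural networks with unrestricted weights.

The second gap is inherent in publishing policies, because even thresholds cannot be learned privately [3]. JDP, however, does not require a policy to be published. This leads to the question:

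> *Is a finite VC-type dimension enough for private RL at the non-private rate?*

We show that it is. Our contributions are as follows.

1. We give an $(\varepsilon,\delta)$-JDP algorithm with regret $\widetilde O(H^{7/2}d\sqrt{C_{\mathsf{cov}}K}/\varepsilon)$, where $H$ is the horizon, $C_{\mathsf{cov}}$ is the coverability, and $d$ is a VC-type dimension (Theorem 1). Publishing policies can force linear regret in the same setting (Proposition 2).

2. We develop individual privacy accounting for a minimax exponential mechanism whose candidate set depends on the private data. It supports about $\sqrt K$ policy updates with only a polylogarithmic composition cost.

3. Individual accounting discards influential records, which biases the remaining data and can eliminate $Q^\star$. We introduce a private repair procedure that detects and removes this bias.

### 1.1 Related Work

**Private RL.** Guarantees are known for tabular MDPs [4], linear mixture MDPs [5], and linear MDPs [6], recently also with adversarial rewards [7]. Luu [8] shows that hiding a user's own action improves the privacy term in bandit regret. For general function approximation, the closest work is [1].

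**Private prediction.** Naor, Nissim, Stemmer and Yan [9] showed that answering queries without publishing a hypothesis circumvents the lower bound of [3]. They treat realizable classification with i.i.d. queries. Like them, we use a noisy vote of teachers and the exponential mechanism over labelings of a sample, an idea from [10]. In RL the distribution changes with the policy and the targets are noisy, so old data must be reused many times.

**Other ideas we use.** Our accounting builds on individual charging [11–14] and on combining a one-sided privacy bound with subsampling [15]. The teachers are trained by reweighting in the style of Clarkson [16]. The two-stage sampling resembles conditional posterior sampling [17], and the repairs are related in spirit to the reusable holdout [18]. Uniform convergence uses the coupling from smoothed online learning [19].

## 2 Preliminaries

### 2.1 RL with General Function Approximation

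**MDPs.** We consider an episodic MDP with horizon $H$, state space $\mathcal S$, and a finite action set $\mathcal A$ of size $A$. We take $\mathcal S$ countable only to avoid measurability conditions. Rewards are nonnegative and sum to at most one. The Bellman operator is
$$\mathcal T_hf_{h+1}(s,a)=\mathbb E\big[r_h+\max_{a'}f_{h+1}(s_{h+1},a')\mid s_h=s,a_h=a\big],\qquad f_{H+1}=0.$$
The initial state $s_1$ is fixed. An unknown initial distribution reduces to this case by prepending one step whose value class consists of constants.

In episode $t$ the learner runs a policy $\pi_t$, which may be randomized and history-dependent. Its regret is
$$\mathsf{Reg}=\sum_{t=1}^K\big(V_1^\star(s_1)-V_1^{\pi_t}(s_1)\big).$$

**Function approximation.** The learner knows a class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of $[0,1]$-valued functions. Let $\Pi=\Pi_1\times\dots\times\Pi_H$ be its greedy policies, with fixed tie-breaking.

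**Assumption 1 (Bellman completeness).** $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$ for every $h$. In particular, $Q^\star\in\mathcal F$.

**Definition 1 (Coverability [2]).** $C=C_{\mathsf{cov}}$ is the least number for which there are distributions $\mu_h$ on $\mathcal S\times\mathcal A$ with $\Pr_\pi(s_h=s,a_h=a)\le C\mu_h(s,a)$ for all $\pi\in\Pi$ and all $h,s,a$. The learner does not know the $\mu_h$.

**Definition 2 (Dimension).** With Pdim and Ndim denoting pseudo-dimension and Natarajan dimension, let
$$d=\max\Big\{1,\ \sum_h\big(\mathrm{Pdim}(\mathcal F_h)+\mathrm{Ndim}(\Pi_h)\big)\Big\}.$$

A finite class has $d=O(\log 2|\mathcal F|)$. ReLU networks with $W$ unrestricted weights and depth $D$ have $d=\widetilde O(HWD)$, by [20] applied to the values and their pairwise differences.

**Rounding.** Round each member of $\mathcal F$ down to multiples of $1/K$, and keep its original greedy policy attached. Call the resulting class $\mathcal G$. For $f\in\mathcal G$, the attached policy $\pi^f$ is still greedy. Write $V^f_h(s)=\max_af_h(s,a)$.

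Fix a preimage $\bar f\in\mathcal F$ of each $f\in\mathcal G$, and let $f^\dagger\in\mathcal G$ be the rounding of $(\mathcal T_h\bar f_{h+1})_h$. Then
$$\|f_h^\dagger-\mathcal T_hf_{h+1}\|_\infty\le 1/K.\tag{1}$$
For the rounding $f^\star$ of $Q^\star$ we choose the preimage $Q^\star$, so $(f^\star)^\dagger=f^\star$. By the Sauer and Natarajan lemmas, the number of restrictions of $(f_h(s,\cdot),\pi^f_h(s))$ to any $m$ pairs $(h,s)$ is at most
$$(2mA^2K)^d.\tag{2}$$

### 2.2 Differential Privacy in RL

A user specifies the rewards and states that follow every sequence of actions in one episode. For privacy, users are arbitrary and need not follow an MDP.

**Definition 3 (JDP [4]).** Let $a_{-i}$ denote the actions in all episodes other than $i$. An algorithm is $(\varepsilon,\delta)$-JDP if, for any two user sequences differing only at position $i$ and any event $E$,
$$\Pr(a_{-i}\in E)\le e^\varepsilon\,{\Pr}'(a_{-i}\in E)+\delta.$$

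The definition in [1] also includes a final policy, which plays no role in regret. We output a fixed one. Proposition 2 shows that a near-optimal one cannot be released at this level of generality.

We use **AboveThreshold** [21, Theorem 3.23]. It adds $\mathrm{Lap}(4/\varepsilon)$ noise to a threshold and fresh $\mathrm{Lap}(8/\varepsilon)$ noise to each query, and fires when a noisy query first reaches the noisy threshold. For sensitivity-one queries, the firing time is $(\varepsilon/2,0)$-differentially private.

## 3 Private Online RL without Publishing Policies

### 3.1 General MDPs

Algorithm 1 selects an optimistic function in secret and serves users through a committee that imitates it. Fix $\varepsilon,\delta,\alpha\in(0,1]$ and a large absolute constant $C_0$. Set
$$\iota=\Big\lceil C_0\log\frac{2dHAK}{\varepsilon\delta\alpha}\Big\rceil,\quad \Lambda=d\iota^2,\quad p=\frac{\varepsilon}{20},\quad q=\iota^{-3},\quad J=\Big\lceil\frac{H^4\Lambda\iota^{11}}p\Big\rceil,\quad \eta=\frac{64H\iota}J,$$
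$$n=JH\Lambda\iota^2,\quad\Gamma=n\iota^2,\quad\beta=5\iota\Gamma,\quad b=\frac{Hn\iota^5}p,\quad B=\Big\lceil\sqrt{\frac{Kb}{HC}}\Big\rceil.$$
Let $c_\ell=2+6(\iota-\ell)$ for $0\le\ell\le\iota$, and $c=4c_0$. The *scales* are the numbers $\gamma=2^{-j}/c$ for $0\le j<\iota$.

**Records.** The algorithm may *abstain* during an episode, after which it plays a fixed default action. After episode $t$, it draws independently and uniformly a step $h$, a scale $\gamma$, a map $\chi:\mathcal A\to\{0,1\}$, and a number $U\in[-2,2]$.

- If the episode abstained before step $h$, there is no record.
- If it abstained at step $h$, the record is the *stub* $(t,h,\gamma,\chi,s)$, where $s=s_h$.
- Otherwise the record is *full*: it also contains $U$ and $(a,r,s')=(a_h,r_h,s_{h+1})$.

The record is stored with probability $p$. Each stored record has a *level*, initially $0$.

**Probes and tests.** For $f,g\in\mathcal G$ and a full record, define
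$$\sigma_{g,f,y}=2\,\mathrm{sgn}\big(g_h(s,a)+y-r-V^f_{h+1}(s')-U\big),\qquad \mathrm{sgn}(0)=1.$$
The *probes* are $\xi^+_{g,f}=\sigma_{g,f,0}$ and $\xi^-_{g,f}=c\gamma-\sigma_{g,f,c\gamma}$. They are zero on stubs. By (1), the conditional mean of $\xi=\xi^\pm_{g,f}$ given $(h,\gamma,s,a)$ is within $1/K$ of
$$m_\xi=\pm(g_h-f^\dagger_h)(s,a).$$

A *test* of scale $\gamma$ is the set of full records of that scale satisfying $t\le\tau$ and $(g_h-g'_h)(s,a)\ge x$. Here $g,g'\in\mathcal G$, $x\in[-1,2]$ is a multiple of $1/K$, and $\tau$ is at most the number of completed episodes. Let $\mathcal W_k$ consist of the intersections of $k$ tests of a common scale.

**The selection game.** Each update uses a random set of *participating* records. Let $D_\ell$ be the participants of level at most $\ell$, and put
$$S_\ell(\xi,w)=\sum_{z\in w\cap D_\ell}\big(\gamma\xi(z)-c_\ell\gamma^2\big).$$
Given a target value $v$, the game has the following moves $o$, replies $\omega$, and payoffs $u(o,\omega)$.

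- **Wait.** There is one reply, with payoff $0$. No record is involved.

- **Play $f$**, where $V_1^f(s_1)\ge v$. A reply is either a special symbol $*$, with payoff $\Gamma$, or a test $w$ of any scale $\gamma$, with payoff
$$2\beta+c_0\gamma^2|w\cap D_0|-\min\Big\{8\beta,\ \gamma\sum_{z\in w\cap D_0}\xi^+_{f,f}(z)\Big\}.$$
The involved records are $D_0$. The move labels $z$ by $(\xi^+_{f,f}(z),\chi(\pi^f_h(s)))$. The reply labels it by $\mathbf 1\{z\in w\}$, or by $0$ for $*$. A play has level $0$.

- **Repair $(\ell,\gamma,\xi,w)$**, with level $1\le\ell\le\iota$, a probe $\xi$, and $w\in\mathcal W_\ell$ of scale $\gamma$. A reply is a test $w'$ of scale $\gamma$, with payoff
$$S_{\ell-1}(\xi,w)-S_\ell(\xi,w\cap w')-2\Gamma.$$
The involved records are those of scale $\gamma$ in $D_\ell$. The move labels $z$ by $(\xi(z),\mathbf 1\{z\in w\})$, and the reply labels it by $\mathbf 1\{z\in w'\}$.

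The *type* of a move is wait, play, or $(\text{repair},\ell,\gamma)$. Within each type, identify moves that label all involved records alike. Do the same for replies, keeping $*$ separate. The game is now finite, and payoffs are well defined on these classes.

> **Algorithm 1.** Set $v=1$. Repeat the following *call* until $K$ episodes have been served. After $4K$ calls, serve any remaining users with the default action.
>
> 1. **Subsample.** Each stored record participates independently with probability $q$.
> 2. **Select.** Let $Z(o)=\sum_\omega e^{-u(o,\omega)}$. Draw a class $o$ with probability proportional to $1/Z(o)$, then a class $\omega$ with probability proportional to $e^{-u(o,\omega)}$. If $o$ is wait, decrease $v$ by $1/K$ and end the call.
> 3. **Teach.** In round $j=1,\dots,J$, each involved record that has not yet volunteered does so independently with odds $e^{\eta k}/K$. Here $k$ is the number of earlier teachers whose labels for it differ from the sampled labels. Teacher $j$ is a move–reply pair of the sampled type that matches the sampled labels on this round's volunteers. It is chosen by a fixed rule that sees no other records.
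> 4. **Charge.** Charge all volunteers. In a play with reply $w$, also charge each record of $w\cap D_0$ independently with probability $\gamma^2$. In a repair, also charge all of $w\cap D_\ell$; we call this a *wipe*. A record charged by a move of level $\ell$ goes to level $\ell+1$.
> 5. **Serve** (plays only). Run a batch of episodes. At step $h$, the *support* of an action is the number of teachers whose policies choose it and chose all earlier actions of this episode. Abstention has support $3J/4$. Draw an action or abstention with probability proportional to $\exp(\eta\cdot\text{support})$. After each episode, create its record and pass the batch's abstention count to AboveThreshold with threshold $2b$. End the batch when it fires or after $B$ episodes.

The following guarantee is proved in Appendix A.

**Theorem 1.** *Algorithm 1 is $(\varepsilon,\delta)$-JDP. Under Assumption 1, with probability at least $1-\alpha$,*
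$$\mathsf{Reg}=O\Big(\iota^{14}\,\frac{H^{7/2}\,d\,\sqrt{C_{\mathsf{cov}}K}}{\varepsilon}\Big).$$

**Comparison with prior work.** The privacy term in [1] is $\widetilde O\big(H(C_{\mathsf{cov}}K)^{3/5}(\log|\mathcal F|/\varepsilon)^{2/5}\big)$, with a sup-norm covering number in place of $|\mathcal F|$ for infinite classes. Theorem 1 replaces that quantity by $d$ and lowers the exponent of $C_{\mathsf{cov}}K$ to $1/2$. This exponent is optimal even without privacy, since the standard hard instances for $C$-armed bandits [22] have $d,H=O(1)$.

Our dependence on $H$, the class complexity, and $1/\varepsilon$ is larger than in [1]. For a finite class, our bound is therefore better only once $K$ exceeds a polynomial in these parameters. Like [1], we make no claim of computational efficiency.

### 3.2 Policies Must Remain Secret

Call an algorithm a *billboard algorithm* if its whole sequence of policies is $(\varepsilon,\delta)$-differentially private. Both algorithms of [1] are of this kind. The next statement is a direct consequence of [3].

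**Proposition 2.** *There is a Bellman-complete class with $H=1$, a random initial state, $A=d=2$ and $C_{\mathsf{cov}}\le2$, for which the following holds. Let $K\ge2$, $\varepsilon=0.1$ and $\delta\le c'/(K^2\log K)$, for a small absolute constant $c'$. Every billboard algorithm has expected regret at least $K/256$ on some instance. Every privately released final policy has expected suboptimality at least $1/256$ on some instance.*

### 3.3 Proof Sketch

**Privacy analysis.** Adding a record changes some payoffs and splits some classes. A changed payoff is paid for in Step 4. If a class splits, teachers trained without the record cannot predict both of its possible labels, so it volunteers with constant probability. Thus the squared Hellinger distance caused by a record is bounded by a constant times its probability of being charged. A record is charged at most $\iota+1$ times, however many calls occur.

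**Regret analysis.** Charges depend on rewards and transitions, so the level-zero data can be biased. A repair is selected only when two adjacent levels disagree by much more than the description length of one call. Each repair then removes the set that witnessed the disagreement. A counting argument shows that the number of repairs decreases geometrically with the level, so the top level loses no records. Its accuracy passes down to level zero whenever no repair is selected.

With $M$ batches, coverability then gives regret $\widetilde O(HCB+Mb)$. The same argument bounds the abstentions, and hence $M$.

## 4 Concluding Remarks

**Sharper dependence.** We have not determined the optimal powers of $d$, $H$ and $1/\varepsilon$. Our factor $d/\varepsilon$ arises because the committee needs about $d/\varepsilon$ teachers, each trained on about $d$ records.

**Larger classes and pure privacy.** The proof counts exact label patterns, so finite fat-shattering dimension alone does not suffice for it. It also needs $\delta>0$.

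**Conclusion.** Under Bellman completeness and coverability, joint privacy preserves the $\sqrt K$ rate for all classes of finite VC-type dimension, even when no good policy can be published.

## References

1. Y. He, X. Zhou. Towards differentially private reinforcement learning with general function approximation. arXiv:2605.07049, 2026.
2. T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR 2023.
3. N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
4. G. Vietri, B. Balle, A. Krishnamurthy, Z. S. Wu. Private reinforcement learning with PAC and regret guarantees. ICML 2020.
5. X. Zhou. Differentially private reinforcement learning with linear function approximation. SIGMETRICS 2022.
6. P. Luyo, E. Garcelon, A. Lazaric, M. Pirotta. Differentially private exploration in reinforcement learning with linear representation. arXiv:2112.01585.
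7. Y. He. Differentially private policy optimization in linear MDPs with adversarial rewards. arXiv:2611.33469.
8. C. Q. Luu. The price of joint differential privacy in bandits. arXiv:2612.44592.
9. M. Naor, K. Nissim, U. Stemmer, C. Yan. Private everlasting prediction. NeurIPS 2023.
10. A. Beimel, K. Nissim, U. Stemmer. Learning privately with labeled and unlabeled examples. SODA 2015.
11. A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. SODA 2010.
12. H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. COLT 2021.
13. V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS 2021.
14. E. Cohen, X. Lyu. The target-charging technique for privacy accounting across interactive computations. arXiv:2302.11044.
15. B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. ICML 2024.
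16. K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. JACM, 1995.
17. C. Dann, M. Mohri, T. Zhang, J. Zimmert. A provably efficient model-free posterior sampling method for episodic reinforcement learning. NeurIPS 2021.
18. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. The reusable holdout. Science, 2015.
19. N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis with adaptive adversaries. FOCS 2021.
20. P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.
21. C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
22. P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
23. S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM: PS, 2005.

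## Appendix A: Proofs for Section 3

All implicit constants are absolute and independent of $C_0$, so $\iota$ may be assumed to exceed any of them.

We use the multiplicative Chernoff bound for adapted $[0,1]$-valued variables. With probability $1-2e^{-x}$, their sum and the sum of their conditional means are each at most twice the other plus $O(x)$.

### A.1 Guarantees for One Call

Write $\mathrm{val}(o)=\min_\omega u(o,\omega)$. An action is *weak* if its support is at most $J/2$.

**Lemma 3.** *For arbitrary data, a call satisfies the following with probability at least $1-e^{-\iota/2}$.*

*(a) The sampled pair has $\mathrm{val}(o)\ge\max_{o'}\mathrm{val}(o')-\Lambda$ and $u(o,\omega)\le\mathrm{val}(o)+\Lambda$.*

*(b) There are at most $n$ volunteers. Every other involved record is mislabeled by at most $J/(32H)$ teachers.*

*(c) No weak action is drawn. The batch has at most $3b$ abstentions, and at least $b$ if AboveThreshold fires.*

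*Proof.* A move–reply pair uses $O(\iota)$ functions, thresholds and time limits. By (2), there are at most $e^{\Lambda/4}$ pairs of classes. Hence $\mathrm{val}(o)-\Lambda/4\le-\log Z(o)\le\mathrm{val}(o)$, and a union bound over low-weight outcomes gives (a).

For (b), fix a round and weight the remaining records by their volunteering probabilities. A pair whose mislabeled records have weight above $\Lambda$ is consistent with the volunteers with probability at most $e^{-\Lambda}$. By a union bound, every teacher mislabels weight at most $\Lambda$.

The total weight starts at most $1$ and grows by at most $(e^\eta-1)\Lambda$ per round. It is therefore always $O(H\iota\Lambda)$, and Chernoff's bound gives $O(JH\iota\Lambda)\le n$ volunteers.

After $(\log K)/\eta$ mistakes, a record volunteers with probability at least $1/2$ in each round. To accumulate more than $2\iota/\eta=J/(32H)$ mistakes without volunteering, it must survive $2\iota$ such rounds. This has probability at most $e^{-\iota}$.

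For (c), comparison with abstention shows that a given weak action has probability at most $e^{-\eta J/4}\le e^{-16\iota}$. Each Laplace variable is $O(\iota/\varepsilon)\le b/4$ in absolute value, except with probability $e^{-\iota}$. A final union bound proves the lemma. ∎

### A.2 Proof of Theorem 1: Privacy

**Lemma 4.** *Let $\mathsf P,\mathsf Q$ be laws of a finite sequence, with conditional laws $\mathsf P_k,\mathsf Q_k$ at step $k$. Mark some outcomes of each step, possibly depending on the history, and let $N$ count the marked outcomes that occur. Suppose that at every history*
$$|d\mathsf Q_k/d\mathsf P_k-1|\le1/(2\iota),\qquad \chi^2(\mathsf Q_k\|\mathsf P_k)\le\kappa\,\mathsf Q_k(\text{marked}).$$
*If $8\iota\kappa(N_0+\iota)\le1$, then every event $E$ satisfies*
$$\mathsf Q(E)\le e^2\mathsf P(E)+e^{-\iota}+\mathsf Q(N>N_0).$$

*Proof.* Put $\rho_k=d\mathsf Q_k/d\mathsf P_k$, $x=\mathsf Q_k(\text{marked})$, and $\lambda=8\iota^2\kappa\le1$. Taylor's theorem gives
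$$\mathbb E_{\mathsf Q_k}\rho_k^\iota=\mathbb E_{\mathsf P_k}\rho_k^{\iota+1}\le1+2\iota^2\kappa x.$$
Since $\rho_k^\iota\ge1/2$ and $1-e^{-\lambda}\ge\lambda/2$,
$$\mathbb E_{\mathsf Q_k}\big[\rho_k^\iota e^{-\lambda\mathbf 1\{\text{marked}\}}\big]\le1+2\iota^2\kappa x-\lambda x/4=1.$$
Thus $(\prod_k\rho_k)^\iota e^{-\lambda N}\le e^\iota$, except with $\mathsf Q$-probability $e^{-\iota}$. If also $N\le N_0$, then $\lambda N\le\iota$ and $\prod_k\rho_k\le e^2$. ∎

We write $\mathsf h^2(\mathsf Q,\mathsf P)=\int(\sqrt{d\mathsf Q}-\sqrt{d\mathsf P})^2$. Recall that $\mathsf h$ is a metric and $\mathsf h^2\le\min\{2\mathrm{TV},\chi^2\}$. Moreover, $\chi^2=O(\mathsf h^2)$ when $\mathsf Q\le O(1)\mathsf P$.

Fix an additional record $z$. The *view* of a call consists of:

- the other participants;
- the sampled classes, restricted to those participants;
- their volunteering rounds and charges;
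- all actions, abstentions, noise variables and new records in the batch.

The view does not include the teachers. Past views and the level of $z$ determine the state at the next call.

**Lemma 5.** *Fix that state and the other participants. Let $\mathsf P$ be the law of the view without $z$, and $\mathsf Q$ its law when $z$ participates. For an absolute constant $C_1$ and all events $E$,*
$$\mathsf Q(E)\le C_1\mathsf P(E)+2e^{-\iota/2},\qquad \mathsf h^2(\mathsf Q,\mathsf P)\le C_1\Pr(z\text{ is charged}).$$

*Proof.* **Selection.** Consider a pair of classes $(o,\omega)$ formed without $z$. Adding $z$ splits $o$ into at most eight extensions $o^+$ and $\omega$ into at most two extensions $\omega^+$. Every combination occurs, because the available replies depend only on the type.

Set $\theta(o,\omega)=1$ if either class splits. Otherwise set $\theta=\gamma$ if $z$ lies in $w\cap D_0$ for a play, $\theta=1$ if $z$ is wiped by a repair, and $\theta=0$ in all remaining cases. Inspection of the payoffs gives $|u(o^+,\omega^+)-u(o,\omega)|\le3\theta$.

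Let $\bar\theta(o)=\mathbb E_{\mathsf P}[\theta\mid o]$. For every extension $o^+$,
$$\sum_{\omega^+}e^{-u(o^+,\omega^+)}=e^{-u(o,\omega)\pm O(\theta)},\qquad Z(o^+)=Z(o)\,e^{\pm O(\bar\theta)}.$$
The probability of a pair is proportional to $e^{-u}/Z^2$. Summing over extensions therefore multiplies its unnormalized weight by $e^{\pm O(\theta+\bar\theta)}$. By Jensen's inequality, the resulting law $\mathsf Q_0$ of $(o,\omega)$ and its law $\mathsf P_0$ without $z$ satisfy
$$\mathsf Q_0\le O(1)\mathsf P_0,\qquad\chi^2(\mathsf Q_0\|\mathsf P_0)=O(\mathbb E_{\mathsf P}\theta^2).\tag{3}$$
Also, each individual extension has probability $\Omega(\mathsf P_0(o,\omega))$.

**A ghost run.** In the ghost run, $z$ affects selection and flips its volunteering coins, but is never shown to a teacher. Given $(o,\omega)$, the rest of the view is distributed as it is without $z$. So the law $\mathsf Q_g$ of the ghost view satisfies (3) relative to $\mathsf P$. The real and ghost runs coincide unless $z$ volunteers, so
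$$\mathrm{TV}(\mathsf Q,\mathsf Q_g)\le\Pr(z\text{ is charged}).$$

We claim that $\Pr(z\text{ is charged})=\Omega(\mathbb E_{\mathsf P}\theta^2)$. If the extension is unique, Step 4 charges $z$ with probability at least $\theta^2$.

Otherwise take two extensions with different labels at $z$. The ghost teachers have the same law for both, and each teacher contradicts at least one. Hence, for one of the two extensions, with probability at least $1/2$, at least half of the first $J-1$ teachers mislabel $z$. Its odds in the last round are then at least one. So $z$ volunteers with probability at least $1/4$ under that extension, in the ghost run and therefore in the real run.

This proves the claim. The triangle inequality for $\mathsf h$ now gives the second assertion.

**Likelihood ratio.** Condition on the extension and compare the real and ghost runs one random draw at a time, including the coins of $z$. At any common history, at most one teacher differs. Each volunteering log-odds and each action's log-weight therefore differs by at most $\eta$. All other draws have identical laws.

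Let $y_0$ be "do not volunteer" or the best-supported action in the real run, as appropriate, and mark all other outcomes of these draws. The likelihood ratio of a draw is proportional to a function $\varphi$ with $\varphi(y_0)=1$ and $|\varphi-1|=O(\eta)$. Its $\chi^2$-divergence is thus $O(\eta^2)\Pr(\text{marked})$.

Marked outcomes are volunteers, abstentions or weak actions. By Lemma 3, there are at most $n+3b$ of them, except with probability $e^{-\iota/2}$. Since
$$\iota\eta^2(n+3b+\iota)=O\Big(\frac{H^4\Lambda\iota^{10}}{pJ}\Big)=O(1/\iota),$$
Lemma 4 gives $\mathsf Q(E)\le e^2\mathsf Q_g(E)+2e^{-\iota/2}$. Together with $\mathsf Q_g\le O(1)\mathsf P$, this proves the first assertion. ∎

**Composition over calls.** In Lemma 5, the measure $(\mathsf Q-C_1\mathsf P)_+$ has mass $\zeta\le2e^{-\iota/2}$. Remove it and add $\zeta\mathsf P$. On the added part, declare $z$ charged and send it to level $\iota+1$. The modified law $\widetilde{\mathsf Q}$ is at most $(C_1+1)\mathsf P$. Its charging probability is at least $\zeta$ and at least the original one. Hence
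$$\chi^2(\widetilde{\mathsf Q}\|\mathsf P)=O\big(\widetilde{\Pr}(z\text{ is charged})\big).$$

Since $z$ participates with probability $q$, the modified call has view law $(1-q)\mathsf P+q\widetilde{\mathsf Q}$. Its likelihood ratio is $1\pm O(q)$, and its $\chi^2$-divergence is $O(q)$ times its overall charging probability.

Append the new level of $z$ to each view. In the run without $z$, append a simulated level with the same conditional law given the history and the view. This leaves the likelihood ratios unchanged.

Every charge raises the level, so there are at most $\iota+1$ charges. Lemma 4 applies with $\kappa=O(q)=O(\iota^{-3})$. Undoing the modifications in at most $4K$ calls gives, for any event $E$ of all subsequent views,
$$\Pr_{\text{with }z}(E)\le e^2\Pr_{\text{without }z}(E)+\delta.\tag{4}$$

**Replacing a user.** Let $\mathsf R$ be the law of $a_{-i}$, and $\mathsf R_0$ its law when the record of user $i$ is never stored. Condition on the run through the batch containing $i$, including that user's candidate record but not its storage coin. Applying (4) and averaging gives
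$$(1-p)\mathsf R_0(E)\le\mathsf R(E)\le(1+7p)\mathsf R_0(E)+\delta.$$

Without a record, user $i$ affects others only through one abstention indicator. Consider a transcript omitting that user's episode and the Laplace noise. In its likelihood, the only factor that depends on user $i$ is the probability of that batch's stopping time. The privacy of AboveThreshold gives $\mathsf R_0\le e^{\varepsilon/2}\mathsf R_0'$ for a neighboring sequence. Therefore
$$\mathsf R(E)\le\frac{1+7p}{1-p}e^{\varepsilon/2}\mathsf R'(E)+\delta\le e^\varepsilon\mathsf R'(E)+\delta.\qquad∎$$

### A.3 Uniform Concentration

We now assume that the users follow the MDP. We may assume $HCb\le K$, since otherwise the regret bound is trivial. Below, "with high probability" means with failure probability at most $K^{O(1)}e^{-\iota/3}$. These failures total at most $\alpha$.

For the analysis, replace every weak action by abstention. The two runs coincide with high probability, and each policy's value changes by at most $1/K$. We assume the conclusions of Lemma 3 for all calls.

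Let $\mathbb P_t$ be the conditional law of the stored record $z_t$ given the past. It is a sub-probability measure, and functions are taken to be zero when no record is stored. Any trajectory prefix without abstention is followed by more than $J/2$ teachers. Its probability is thus at most twice its average probability under the teachers' policies. Ignoring time stamps, we obtain
$$\mathbb P_t\le4pC\,\nu.\tag{5}$$
Here $\nu$ draws $h,\gamma,\chi,U$ as in the algorithm, draws $(s,a)\sim\mu_h$ and a transition, and reduces the record to a stub with probability $1/2$.

The *signature* of $f\in\mathcal G$ at a full record is
$$\big(\pi^f_h(s),\,f_h(s,a),\,f_h^\dagger(s,a),\,V^f_{h+1}(s')\big).$$
At a stub it is the first entry alone. A *description* $\mathsf d$ of size $k$ lists at most $k$ members of $\mathcal G$ and at most $k$ integers of magnitude at most $e^\iota$.

A *template* is a fixed rule assigning to each $\mathsf d$ a function $\phi^{\mathsf d}$ of records, bounded by an absolute constant, that uses the listed functions only through their signatures. We draw the participation coins of all episode–call pairs in advance, and templates may use them.

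**Lemma 6.** *For a fixed template, with high probability the following hold for all $k\ge1$ and all descriptions of size $k$.*

*(a) If $\mathbb E_t\exp\phi^{\mathsf d}(z_t)\le e^{1/K}$ for every fixed $\mathsf d$ and $t$, then $\sum_t\phi^{\mathsf d}(z_t)\le O(k\Lambda)$.*

*(b) If the template is $\{0,1\}$-valued, then $\sum_t\mathbb P_t(\phi^{\mathsf d}=1)\le2\sum_t\phi^{\mathsf d}(z_t)+O(k\Lambda)$.*

*Proof.* We use the relative VC inequalities [23, Section 5] in the following form. Suppose a family of sets has at most $g(m)$ traces on any $m$ points. For an i.i.d. sample of size $m$, with probability $1-e^{-\iota}$, the count and expected count of every set are each at most twice the other plus $O(\log g(2m)+\iota)$.

Apply this to the sets on which two members of $\mathcal G$ have different signatures. By (2), $g(m)\le(4mA^2K)^{4d}$. Put $N=K\lceil2C\iota\rceil$. Some sample of size $N\Lambda$ hits every such set of $\nu$-measure above $1/N$. Keep one function for each signature pattern on that sample. This gives a fixed class $\mathcal G_0$ with $\log|\mathcal G_0|\le\Lambda$. Each $f$ has a representative $f^0\in\mathcal G_0$ whose signature differs from its own on $\nu$-measure at most $1/N$.

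By (5), $\mathbb P_t$ extends to a probability measure bounded by $2C\nu$. Rejection sampling from $\lceil2C\iota\rceil$ independent draws from $\nu$ generates it, except with probability $e^{-\iota}$. Hence, with high probability, the stored records lie within an i.i.d. sample of size $N$, as in [19].

The VC inequalities now show that every $f$ differs from $f^0$ on at most $\Lambda$ stored records. By (5), the $\mathbb P_t$-probabilities of a difference sum to at most $1$. Replacing all functions in a description by their representatives therefore changes each sum in the lemma by $O(k\Lambda)$.

There are $e^{O(k\Lambda)}$ descriptions over $\mathcal G_0$. Condition on the participation coins, which does not change $\mathbb P_t$. Apply the exponential supermartingale inequality for (a) and Chernoff's bound for (b), and take a union bound over descriptions and $k$. ∎

Each probe has a range of length $4$. Hoeffding's lemma and (1) show that the hypothesis of (a) holds for
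$$\phi=\psi\,\gamma(\xi-m_\xi)-2\gamma^2|\psi|.\tag{6}$$
Here $\psi\in\{0,\pm1\}$ vanishes on stubs, and both $\psi$ and the choice of probe may depend on $(t,h,\gamma,s,a)$ and the participation coins.

### A.4 Repairs

Fix a representative of every selected class. Let $M$ denote the number of plays.

**Lemma 7.** *With high probability, the following hold for every prefix of the run and every scale $\gamma$. There are $O(\gamma M)$ repairs of scale $\gamma$, and none has level $\iota$. At most $O(M\Gamma/\gamma)$ records of scale $\gamma$ have been charged.*

*Proof.* Call a charge *individual* if it is not part of a wipe. A repair makes at most $n$ individual charges. A play has value at most $\Gamma$, so by Lemma 3(a) a sampled test satisfies $c_0\gamma^2|w\cap D_0|\le6\beta+2\Gamma$. Since $\beta/c_0=O(\Gamma)$, Chernoff's bound shows that each play makes $O(\Gamma)$ charges.

Fix $\gamma$ and consider a selected repair of level $\ell$. Its value is at least $-\Lambda$, because waiting has value $0$. Put $\bar c=c_\ell+3=c_{\ell-1}-3$, and use the reply $w'=\{m_\xi\ge\bar c\gamma\}$. Let
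$$T=w\cap D_{\ell-1},\qquad T'=w\cap w'\cap D_\ell,\qquad\psi=\mathbf 1_T-\mathbf 1_{T'}.$$
The set $T'$ maximizes $\sum(m_\xi-\bar c\gamma)$ over subsets of $w\cap D_\ell$, and $T$ is one such subset. Therefore
$$\Gamma\le S_{\ell-1}(\xi,w)-S_\ell(\xi,w\cap w')\le\sum_z\psi\gamma(\xi-m_\xi)-3\gamma^2(|T|+|T'|).$$
It follows that
$$\Gamma+\gamma^2|T|\le\sum_z\big(\psi\gamma(\xi-m_\xi)-2\gamma^2|\psi|\big).\tag{7}$$
The wipe sends $T\cup T'$ to level $\ell+1$. So when (7) is summed over all repairs of level $\ell$ and scale $\gamma$, each record contributes at most once.

Let $N_\ell$ count the repairs of scale $\gamma$ and level at least $\ell$, with $N_0=N_1$. List those of level at least $\ell-1$, together with their call indices. This is a description of size $O(\iota N_{\ell-1})$.

Define a template by replaying the listed wipes on a single record and returning its term in the sum of (7). Tests depend only on $(t,h,\gamma,s,a)$, so this template has the form (6).

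Calls of level below $\ell-1$ do not change membership in $D_{\ell-1}$ or $D_\ell$. The replay is therefore exact unless the record received an individual charge from a call of level at least $\ell-1$. Each such record causes an error of $O(\gamma)$. By Lemma 6(a) and $\iota\Lambda\le n$,
$$\sum_{\text{repairs of level }\ell}\big(\Gamma+\gamma^2|T|\big)\le O(nN_{\ell-1})+\mathbf 1\{\ell=1\}\,O(\gamma M\Gamma).\tag{8}$$

For $\ell\ge2$, summing (8) over the levels at least $\ell$ gives $\Gamma N_\ell=O(\iota nN_{\ell-1})$. Since $\Gamma=n\iota^2$, we get $N_\ell\le N_{\ell-1}/e$. Thus $N_\iota\le4Ke^{1-\iota}<1$.

Summing (8) over all levels and absorbing the term $O(\iota nN_1)$ gives $N_1=O(\gamma M)$ and $\sum|T|=O(M\Gamma/\gamma)$. Finally, a record leaves level $0$ only through an individual charge or through one of the sets $T$. ∎

Let $E_{f,\gamma}$ be the set of full records of scale $\gamma$ with $(f_h-f^\dagger_h)(s,a)\ge c\gamma$.

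**Lemma 8.** *With high probability, the cap on calls is never reached, and every played $f$ satisfies*
$$V_1^f(s_1)\ge V_1^\star(s_1)-1/K,\qquad |E_{f,\gamma}\cap D_0|=O(\Gamma/\gamma^2)\quad\text{for all }\gamma.$$

*Proof.* Consider a call that selects wait or play. The selected value is at most $\Gamma$, so every repair has value at most $2\Gamma$. Thus, for every probe $\xi$ and every $w\in\mathcal W_\ell$, some test $w'$ satisfies
$$S_{\ell-1}(\xi,w)\le S_\ell(\xi,w\cap w')+4\Gamma.$$

By Lemma 7, $D_\iota$ contains every participant. For $\xi=\xi^\pm_{f^\dagger,f}$ we have $m_\xi=0$, and $c_\iota=2$. Hence $S_\iota(\xi,w)$ is a sum of the form (6), with a description of size $O(\iota)$ for $w\in\mathcal W_{\iota+1}$. Lemma 6(a) bounds it by $O(\iota\Lambda)\le\Gamma$. Chaining through the levels yields
$$S_0(\xi^\pm_{f^\dagger,f},w)\le\beta\qquad\text{for all }f\in\mathcal G\text{ and all tests }w.\tag{9}$$

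By (9), playing $f^\star$ has value $\Gamma>\Lambda$ whenever it is allowed. So wait is selected only when $v>V_1^{f^\star}(s_1)$. Both numbers are multiples of $1/K$, so $v\ge V_1^{f^\star}(s_1)$ throughout. This proves the first inequality.

There are at most $K$ waits, at most $K$ plays, and $\sum_\gamma O(\gamma M)=O(M/\iota)\le K$ repairs. The cap is therefore not reached.

Suppose that a played $f$ has $c_0\gamma^2|E_{f,\gamma}\cap D_0|\ge3\beta$. By choosing the time limit $\tau$, we obtain a test $w\subseteq E_{f,\gamma}$ with
$$Y:=c_0\gamma^2|w\cap D_0|\in[3\beta,3\beta+1].$$
On $w$, monotonicity of the sign gives $\xi^+_{f,f}\ge c\gamma-\xi^-_{f^\dagger,f}$. By (9) and $c=4c_0$,
$$\gamma\sum_{w\cap D_0}\xi^+_{f,f}\ge4Y-(Y+\beta)\ge8\beta.$$
The payoff against $w$ is then at most $1-3\beta<-\Lambda$, contradicting Lemma 3(a). ∎

### A.5 Proof of Theorem 1: Regret

Let $f^{(m)}$ be the function of the $m$th play, $D_0^m$ its level-zero participants, and $m(t)$ the batch containing episode $t$.

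**Lemma 9.** *Fix a $\{0,1\}$-valued template that uses neither time stamps nor participation coins. With high probability the following holds. Let $E_1,\dots,E_M$ be sets of scale-$\gamma$ records given by descriptions of size $k$, with $|E_m\cap D_0^m|\le y$. Then, for every integer $1\le j\le e^\iota$,*
$$\sum_t\mathbb P_t(E_{m(t)})\le\frac{4jpCB}{\iota}+O\Big(\frac{M\Gamma}\gamma+\frac{M(y+k\Lambda)}{jq}+Mk\Lambda\Big).$$

*Proof.* Let $F_m$ be the set of records lying in at least $j$ of $E_{m+1},\dots,E_M$. A point belongs to $E_m\setminus F_m$ for at most $j$ indices $m$. Scale $\gamma$ has $\nu$-measure $1/\iota$, so (5) gives
$$\sum_t\mathbb P_t(E_{m(t)}\setminus F_{m(t)})\le4jpCB/\iota.$$

The sets, the batch boundaries and $j$ form a description of size $O(Mk)$. By Lemma 6(b),
$$\sum_t\mathbb P_t(F_{m(t)})\le2\,\#\{t:z_t\in F_{m(t)}\}+O(Mk\Lambda).$$
Records that are ever charged contribute $O(M\Gamma/\gamma)$ to this count, by Lemma 7. Each other counted record is a level-zero member of $E_m$ at play $m$, for at least $j$ values of $m$.

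At any call, the possible sets have $e^{O(k\Lambda)}$ traces on the stored records, and participation is independent of the past. Chernoff's bound shows that $E_m$ contains $O((y+k\Lambda)/q)$ level-zero records at play $m$. Sum over $m$ and divide by $j$. ∎

**Imitation errors.** An episode in batch $m$ *deviates* if it abstains or takes an action other than that of $\pi^{f^{(m)}}$. Let $\Delta$ be the sum over episodes of the conditional probabilities of deviation.

Call a state *contested* at step $h$ if more than $J/(8H)$ teachers disagree with $\pi_h^{f^{(m)}}$ there. Until the episode deviates or meets a contested state, the intended action has support at least $7J/8$. The probability of deviating before meeting a contested state is thus at most $HAe^{-\eta J/8}\le1/K$.

Let $E_m$ consist of the records of scale $1/c$ at which more than $J/(32H)$ teachers differ from $\pi^{f^{(m)}}$ after applying $\chi$. At a contested state, each dissenting teacher still differs after applying $\chi$ with probability $1/2$. By Markov's inequality, at least a quarter of them do so with probability at least $1/3$. The first contested step is stored at scale $1/c$ with probability $p/(H\iota)$. Therefore
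$$\Delta\le1+\frac{3H\iota}p\sum_t\mathbb P_t(E_{m(t)}).$$

By Lemma 3(b), $|E_m\cap D_0^m|\le n$. Apply Lemma 9 with $\gamma=1/c$, $j=1$ and $k=J+1$. This gives
$$\Delta=O(HCB+MHn\iota^4/p)=O(HCB+Mb/\iota).$$

**Number of batches.** With high probability there are $O(\Delta+\iota)$ abstentions. Each batch except the last has $B$ episodes or at least $b$ abstentions. So $Mb\le Kb/B+b+O(\Delta+\iota)$. Absorbing the term $O(Mb/\iota)$ yields
$$Mb+\Delta=O(Kb/B+b+HCB).\tag{10}$$

**Bellman errors.** Fix episode $t$ and write $f=f^{(m(t))}$. Let $\tau$ be its first deviating step, or $H+1$ if there is none. Telescoping up to $\tau$ gives
$$V_1^f(s_1)-V_1^{\pi_t}(s_1)\le\Pr(\tau\le H)+\mathbb E\sum_{h<\tau}(f_h-\mathcal T_hf_{h+1})(s_h,a_h).$$
Every $x\le1$ satisfies $x\le2^{1-\iota}+2\sum_\gamma c\gamma\,\mathbf 1\{x\ge c\gamma\}$. Combining this with (1) and Lemma 8,
$$\mathsf{Reg}\le O(H)+\Delta+\frac{2cH\iota}p\sum_\gamma\gamma\sum_t\mathbb P_t\big(E_{f^{(m(t))},\gamma}\big).$$

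Apply Lemma 9 with $j=1/\gamma$, $k=O(1)$ and $y=O(\Gamma/\gamma^2)$. Since $H\Gamma/(pq)=b$,
$$\frac Hp\,\gamma\sum_t\mathbb P_t\big(E_{f^{(m(t))},\gamma}\big)=O(HCB+Mb).$$
There are $\iota$ scales and $c=O(\iota)$. By (10) and the choice of $B$,
$$\mathsf{Reg}=O\big(\iota^3(HCB+Kb/B+b)\big)=O\big(\iota^3\sqrt{HCKb}\big).$$
Substituting $b=O(H^6d^2\iota^{22}/\varepsilon^2)$ completes the proof of Theorem 1. ∎

### A.6 Proof of Proposition 2

Let $\mathcal S=\mathbb N$, $\mathcal A=\{0,1\}$, and $f_\theta(s,a)=\mathbf 1\{a=\mathbf 1\{s\ge\theta\}\}$. An instance consists of an initial distribution and a reward function $f_\theta$. Completeness is immediate, both dimensions equal one, and the uniform action distribution shows that $C_{\mathsf{cov}}\le2$.

Treat a labeled example $(s,y)$ as a user with state $s$ and reward $\mathbf 1\{a=y\}$. Run a billboard algorithm on $K$ examples, choose one of its policies uniformly, and sample an action at every state. This is a private learner for thresholds, and its expected error is $\mathbb E[\mathsf{Reg}]/K$.

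If this were always below $1/256$, Markov's inequality would give error at most $1/16$ with probability at least $15/16$. By [3, Theorem 1], such a learner on a domain of size $N$, with the stated privacy parameters, needs $K=\Omega(\log^*N)$ examples. Taking $N$ large gives a contradiction. The same argument applies to a privately released final policy. ∎
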